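# Maximal Cut on Partial Orders: A Decidability Dichotomy for Rational LTL Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief contraction in *linear temporal logic* (LTL) can be driven by a preference relation given as a *Büchi-Mealy automaton*, provided that the relation satisfies *maximal cut*. Gaißer, Klumpp and Ribeiro showed that this condition is undecidable, using relations in which every violation comes from a preference cycle. We show that it remains undecidable for strict partial orders, and even for disjoint unions of chains. Among partial orders, this is the only obstacle of its kind. For every class of strict partial orders defined by forbidden finite induced suborders, maximal cut is (1) decidable if some forbidden order is a disjoint union of chains, and (2) $\Pi^0_1$-complete otherwise. The decidable side includes interval orders, semiorders and orders of bounded width.

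## 1. Introduction

An agent who *contracts* a belief gives it up while retaining as much as possible of what else it believes [1]. The usual way to do so is to admit the most plausible situations in which the belief is false. With infinitely many situations, most plausible ones need not exist. The requirement that they always do is called *maximal cut* [15].

Klumpp and Ribeiro [9] made this approach effective for LTL by representing preferences between traces as Büchi-Mealy automata. Each such relation that satisfies maximal cut yields a computable contraction obeying the six basic AGM postulates. A second condition, *mirroring*, secures the two supplementary postulates. Gaißer, Klumpp and Ribeiro [6, Theorem 27] then proved that maximal cut is undecidable. Their reduction uses the one-step relation of a linear bounded automaton, and this relation violates maximal cut exactly when it has a cycle.

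Preferences, however, are normally irreflexive and transitive. Preferential reasoning is based on strict partial orders [10], and belief change has been studied for special partial orders such as semiorders and interval orders [16, 3]. The reduction of [6] says nothing about these classes. Transitivity can also make a real difference: for automatic relations on *finite* words, it makes the existence of an infinite ascending chain decidable [17, 2]. Infinite words are harder. Wang and Wang [18] recently showed that, in an automatic partial order on infinite words, the starting points of infinite chains need not form a regular set. We therefore ask for which classes of partial orders maximal cut can be decided.

*Contributions and roadmap.* Section 2 collects the facts on LTL and automata that we use, and Section 3 sets up the problem. The results follow in three sections.

- Section 4 strengthens the theorem of [6]. Maximal cut is $\Pi^0_1$-complete for deterministic automata whose relation is a *disjoint union of chains*, already with one atomic proposition (Theorem 9).
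- Section 5 shows that, for each $k$, maximal cut is decidable for partial orders that do not contain $k$ mutually incomparable chains of $k$ elements (Theorem 21).
- Section 6 combines the two results into a classification of all classes of partial orders defined by forbidden finite suborders (Theorem 22). One special case is that the conjunction of mirroring and maximal cut is decidable, a question left open in [6].

We build on three earlier ideas. That LTL cannot count modulo two is due to Wolper [19], and [6, Proposition 20] uses this to separate maximal cut from well-foundedness. Lemma 11 adapts the technique by which Kaiser, Rubin and Bárány [7] shuffle infinite words. Our combs are a variant, for infinite words, of Rubin's word combs [17]; see also [2].

## 2. LTL, Automata and Words

Fix a finite non-empty set $AP$ of atomic propositions, and let $\Sigma=\mathcal P(AP)$. A *trace* is a word in $\Sigma^\omega$. A set of traces is *LTL-definable* if it is the set of models of a formula built from $AP$ with Boolean connectives, $\mathbf X$ and $\mathbf U$.

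We also use words over other finite alphabets. The factor of $x$ at positions $i,\dots,j-1$ is written $x[i,j)$. A tuple of words of equal length is viewed as one word over a product alphabet, and a set of positions as its characteristic word. A set or relation of infinite words is *regular* if a Büchi automaton accepts it. A word $uv^\omega$ is *ultimately periodic*, or UP. The *tail class* $[x]$ consists of the words that agree with $x$ at all but finitely many positions. It is countable.

**Proposition 1** (Büchi [4]; see [13]).

*(a) Relations defined from regular relations in monadic second-order logic over $(\mathbb N,<)$ are effectively regular. In particular, definitions may quantify over words and positions, and may use UP words as parameters.*

*(b) Emptiness of regular sets is decidable, and each non-empty regular set contains a UP word.*

*(c) Given finitely many regular subsets of $\Gamma^\omega$, one can compute a morphism $\mu$ from $\Gamma^*$ to a finite monoid $M$ with the following property. If $s_i,t_i\in\Gamma^+$ and $\mu(s_i)=\mu(t_i)$ for all $i$, then $s_0s_1\cdots$ and $t_0t_1\cdots$ belong to the same sets among those given.*

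In a finite monoid $M$, every $|M|!$-th power is idempotent.

**Proposition 2** (Kamp [8]; see [5] for this form). *A set $L$ of traces is LTL-definable if and only if it is first-order definable over $(\mathbb N,<)$. In that case $L$ is regular and* aperiodic: *there is $\nu\in\mathbb N$ such that*
$$uv^mw\in L\iff uv^{m+1}w\in L\qquad\text{for all } m\ge\nu,\ u,v\in\Sigma^*,\ w\in\Sigma^\omega .$$

A non-empty finite word is *primitive* if it is not a power of a shorter word. Every non-empty word is a power of a unique primitive word, its *root*.

**Proposition 3** ([11]; Lyndon and Schützenberger [12]). *If $p$ is primitive, then so are its rotations, and $p$ occurs in $p^\omega$ only at multiples of $|p|$. If two non-empty words $r,s$ have different roots, then $r^2s^2$ is primitive.*

The following standard consequence supplies all the LTL formulae that we need.

**Lemma 4.** *If $u\in\Sigma^*$, $p$ is primitive and $w$ is UP, then $up^*w$ is LTL-definable.*

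*Proof.* Write $w=sz^\omega$. The condition $x[i,\infty)=w$ is first-order: it says that $sz$ occurs at position $i$ and that $x$ has period $|z|$ from $i+|s|$ on. In particular, $\{uw\}$ is first-order definable. By Proposition 3, $x\in up^+w$ holds if and only if $x$ starts with $up$ and there is $i\ge|up|$ such that $x[|u|,i)$ has period $|p|$ and ends with $p$, and $x[i,\infty)=w$. This is first-order as well, so Proposition 2 applies. ∎

## 3. Partially Ordered Preferences in LTL

A *Büchi-Mealy automaton* (BMA) is a Büchi automaton $B$ over $\Sigma\times\Sigma$. It defines a relation ${\prec}=\mathcal R(B)$ on traces, where $x\prec y$ means that $y$ is the more plausible trace. We then say that $y$ is *above* $x$ and that $x$ is *below* $y$. We write $x\preceq y$ if $x\prec y$ or $x=y$. An element of $L$ is *maximal* in $L$ if no element of $L$ is above it. The two conditions studied in [6] are as follows.

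**(Maximal Cut)** Every non-empty LTL-definable set has a maximal element.

**(Mirroring)** If $x\not\prec y$, $y\not\prec x$ and $x\prec z$, then $y\prec z$.

Violations of (Maximal Cut) can be found by enumerating formulae [6, Observation 28]. The property is therefore in $\Pi^0_1$.

**Definition 5.** An *order* is an irreflexive and transitive relation. A *chain* is a linearly ordered subset. Two chains are *parallel* if they are disjoint and no element of one is comparable with an element of the other. An order is a *disjoint union of chains* if its domain can be partitioned into pairwise parallel chains. For $k\ge2$, the order $D_k$ consists of $k$ pairwise parallel chains with $k$ elements each.

An order is *$P$-free* if it has no induced suborder isomorphic to $P$. It is *$\mathcal F$-free* if it is $P$-free for all $P\in\mathcal F$.

For chains with at least two elements, disjointness need not be checked separately: a common element would be strictly comparable with another element of either chain.

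**Example 6.** Let $r$ stand for "it rains", and let $\mathrm{fst}(x)\in\mathbb N\cup\{\infty\}$ be the first rainy day of $x$. An agent who expects rain soon, but ignores differences of one day, has the preference $x\prec y$ iff $\mathrm{fst}(y)+1<\mathrm{fst}(x)$. Traces with first rainy days $2$, $1$ and $0$ show that this BMA order violates (Mirroring). It is nevertheless $D_2$-free. The $D_2$-free orders are known as *interval orders*.

For a set $\mathcal F$ of finite orders, we consider the problem $\mathrm{MC}(\mathcal F)$:

> *Input:* A BMA $B$ such that $\mathcal R(B)$ is an $\mathcal F$-free order.
>
> *Output:* `yes` if $\mathcal R(B)$ satisfies (Maximal Cut), `no` otherwise.

The restriction on the input is a promise, and hardness always refers to reductions whose outputs keep the promise. For finite $\mathcal F$, the promise can be checked by Proposition 1.

## 4. Undecidability for Disjoint Unions of Chains

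In a disjoint union of chains, the order itself cannot carry a computation from one chain to another. We let aperiodicity do this. Each configuration of a machine gets its own chain, and a definable set without maximal elements that meets one chain is forced to meet the next.

We first put the halting problem in a convenient form. An *infinite orbit* of a partial function $f$ is an infinite sequence $c,f(c),f^2(c),\dots$, in which repetitions are allowed.

**Lemma 7.** *From a Turing machine $T$ one can compute an alphabet $\Lambda$ and a finite automaton for the graph of a length-preserving partial function $f$ on $\Lambda^+$ with the following properties. If $T$ halts on the empty input, then $f$ has a cycle. Otherwise, $f$ has no infinite orbit.*

*Proof.* Let $T$ be deterministic with a one-way infinite tape. A word of length $n$ encodes a configuration on the first $n$ cells, together with one marked cell, the *clock*. On other words $f$ is undefined.

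If the configuration is halting, $f$ *resets* it to the initial configuration on $n$ cells, with the clock on the first cell. Otherwise, $f$ performs one step of $T$ and moves the clock one cell to the right. It is undefined if the head or the clock would leave the $n$ cells. A finite automaton can check these rules.

If $T$ halts after $t$ steps, the initial word of length $t+1$ lies on a cycle. Conversely, the clock forces an infinite orbit to contain infinitely many resets. Between two consecutive resets, the orbit follows $T$ from its initial configuration to a halting one. ∎

Choose distinct letters $a,b\in\Sigma$, and let $\kappa$ encode the symbols of $\Lambda\cup\{\#\}$ by distinct words over $\{a,b\}$ of one fixed length. For $c\in\Lambda^+$ and $n\in\mathbb N$, put
$$\langle c,n\rangle=\kappa(c\#)\,a^n\,b^\omega .$$
Let $\langle c,n\rangle\prec\langle c',n'\rangle$ hold in the following cases, and let no other traces be related:

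1. $n$ and $n'$ are odd, $c=c'$, and $n<n'$;
2. $n$ is even, $n'$ is odd, and $f(c)=c'$;
3. $n$ and $n'$ are even, $f(c)$ and $f(c')$ are defined and equal, and either $n>n'$, or $n=n'$ and $c<_{\rm lex}c'$.

This order is the disjoint union of isolated traces and the chains
$$K_c=\{\langle d,n\rangle : n\text{ even},\ f(d)=c\}\ \cup\ \{\langle c,n\rangle : n\text{ odd}\}.$$
For instance, if $d$ is the only preimage of $c$, then $K_c$ is
$$\cdots\prec\langle d,4\rangle\prec\langle d,2\rangle\prec\langle d,0\rangle\prec\langle c,1\rangle\prec\langle c,3\rangle\prec\cdots .$$

A deterministic BMA accepts $\prec$. Related traces have $|c|=|c'|$, so the automaton can read the two codes in step and record which of $c=c'$, $f(c)=c'$, $f(c)=f(c')$ and $c<_{\rm lex}c'$ hold. It then determines the parities of $n$ and $n'$ and compares the two numbers. Finally, it checks that only $(b,b)$ follows.

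**Lemma 8.** *If $f$ has a cycle, then $\prec$ violates (Maximal Cut). If $\prec$ violates (Maximal Cut), then $f$ has an infinite orbit.*

*Proof.* Let $Z$ be the set of words on a cycle. The set $L=\{\langle c,n\rangle : c\in Z,\ n\in\mathbb N\}$ is LTL-definable by Lemma 4. It has no maximal element, since $\langle c,n\rangle$ is below $\langle c,n+2\rangle$ for odd $n$ and below $\langle f(c),1\rangle$ for even $n$.

Conversely, let $L$ be non-empty, LTL-definable and without maximal elements. Then $L$ contains no isolated trace, so $G=\{c: L\cap K_c\neq\emptyset\}$ is non-empty. Let $c\in G$. The set $L\cap K_c$ has no greatest element, whereas every non-empty subset of the even part of $K_c$ has one. Hence $\langle c,n\rangle\in L$ for infinitely many odd $n$.

By aperiodicity, $\langle c,n\rangle\in L$ for some even $n$ as well. This trace is not isolated, so $f(c)$ is defined and the trace lies in $K_{f(c)}$. Thus $f$ maps all of $G$ into $G$, and it has an infinite orbit. ∎

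**Theorem 9.** *For every $AP$, including $|AP|=1$, the following problem is $\Pi^0_1$-complete.*

> *Input:* A deterministic BMA $B$ such that $\mathcal R(B)$ is a disjoint union of chains.
>
> *Output:* `yes` if $\mathcal R(B)$ satisfies (Maximal Cut), `no` otherwise.

*Proof.* By Lemmas 7 and 8, the order constructed from $T$ satisfies (Maximal Cut) exactly when $T$ does not halt on the empty input. Membership in $\Pi^0_1$ was recalled in Section 3. ∎

The same orders arise when an agent combines two linear criteria by unanimity.

**Corollary 10.** *Given two BMA whose relations are linear orders, it is $\Pi^0_1$-complete to decide whether their intersection satisfies (Maximal Cut).*

*Proof.* Put $\rho(x)=\langle c,1\rangle$ for $x\in K_c$, and $\rho(x)=x$ for isolated $x$. The graph of $\rho$ is regular. Let $x<_1y$ if $x\prec y$ or $\rho(x)<_{\rm lex}\rho(y)$. Let $x<_2y$ if $x\prec y$ or $\rho(y)<_{\rm lex}\rho(x)$. Both relations are regular linear orders, and their intersection is $\prec$. ∎

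## 5. On Deciding Maximal Cut for $D_k$-Free Orders

The counterexamples in Section 4 are spread over arbitrarily many chains. We show that in a $D_k$-free order, every counterexample is dominated by $k$ ascending sequences of a simple shape. An automaton can then search for these sequences.

### 5.1. Cofinal Tail Classes

A subset $J\subseteq I$ is *cofinal* in $I$ if each $x\in I$ has some $y\in J$ with $x\preceq y$. We call $I$ *directed* if it is non-empty and any two of its elements, equal or not, are below a common element of $I$. With this convention, a directed set has no maximal element.

Our first goal is that, in a regular $D_k$-free order, each regular directed set has a cofinal part inside one tail class. A related order-theoretic fact is that every ideal of an interval order contains a cofinal chain [14, Theorem 19]. Here we also need to control the form of the words on the chain.

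A relation $\lhd$ is *tail-invariant* if $x\lhd y$ implies $x'\lhd y'$ for all $x'\in[x]$ and $y'\in[y]$.

**Lemma 11.** *A regular, tail-invariant, $D_k$-free order $\lhd$ on $\Gamma^\omega$ has no infinite ascending sequence of UP words.*

*Proof.* Suppose it has one. Put $d=k-1$ and cut the sequence into consecutive tuples $X_0,X_1,\dots$ of $4d+1$ words each. These tuples are UP words over $\Delta=\Gamma^{4d+1}$. We write $X^{(0)},\dots,X^{(4d)}$ for the components of $X\in\Delta^\omega$.

Apply Proposition 1(c) to the sets $\{(X,Y): X^{(a)}\lhd Y^{(b)}\}$ for $0\le a,b\le4d$. This gives $\mu:(\Delta\times\Delta)^*\to M$. Put $e=|M|!$. A pair $(X,Y)$ has *type* $m\in M$ if it can be cut into non-empty finite factors that all have image $m$. We write $a\to_m b$ if $X^{(a)}\lhd Y^{(b)}$ holds for some pair of type $m$. It then holds for every pair of that type.

By tail-invariance, we may assume that $X_i=V_i^\omega$ for $0\le i\le|M|$, with all $V_i$ of equal length. Replacing each $V_i$ by $V_i^e$ makes every $\mu(V_i,V_j)$ idempotent. By the pigeonhole principle, there are $U=V_i$ and $V=V_j$ with $i<j$ and $\mu(U,U)=\mu(V,V)$. Call this idempotent $\iota$, and let $s$ be the idempotent $\mu(V,U)$. Since $i<j$, we have
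$$(U^\omega)^{(4d)}\lhd(V^\omega)^{(0)}.\tag{1}$$

Put
$$E=U^{3e},\qquad F=(UVU)^e,\qquad g=\mu(F,E)=(\iota s\iota)^e,\qquad h=\mu(E,F).$$
Then $\mu(E,E)=\mu(F,F)=\iota$, and
$$gg=\iota g=g\iota=g,\qquad \iota h=h\iota=h.$$

*Step 1: the relations $\to_{gh}$ and $\to_{hg}$ coincide.* The pair $((FE)^\omega,(EF)^\omega)$ has type $gh$. Replace the initial $F$ of its first word by $E$. The blocks now have images $\iota,h,g,h,g,\dots$, so the new pair has type $hg$. By tail-invariance, both pairs satisfy the same comparisons.

*Step 2: $a\to_{gh}a+d$ for $0\le a\le3d$.* For $1\le i\le k$, let $Z_i=(E^{i-1}FE^{k-i})^\omega$. The pair $(Z_i,Z_i)$ has type $\iota$, as does $(U^\omega,U^\omega)$. Hence the components of $Z_i$ ascend, and we obtain $k$ chains
$$Z_i^{(a)}\lhd\cdots\lhd Z_i^{(a+d)}\qquad(1\le i\le k)$$
with $k$ elements each. They are not pairwise parallel, so transitivity gives $Z_i^{(a)}\lhd Z_j^{(a+d)}$ for some $i\ne j$. The pair $(Z_i,Z_j)$ has type $gh$ or $hg$, and Step 1 applies.

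*Step 3: $a\to_g a+2d$ for $0\le a\le2d$.* Let
$$S_1=(FFE)^\omega,\qquad S_2=(EEF)^\omega,\qquad S_3=(FEE)^\omega .$$
The pairs $(S_1,S_2)$, $(S_2,S_3)$ and $(S_1,S_3)$ have types $gh$, $hg$ and $g$, respectively. By Steps 1 and 2, $S_1^{(a)}\lhd S_2^{(a+d)}\lhd S_3^{(a+2d)}$, and the claim follows.

*Step 4.* The words $W_1=(VUUV)^\omega$ and $W_2=UU(UVVU)^\omega$ differ only in their first block. Both $(V^\omega,W_1)$ and $(W_2,U^\omega)$ have type $\iota ss\iota=\iota s\iota$, and therefore also type $g$. Step 3 gives
$$(V^\omega)^{(0)}\lhd W_1^{(2d)}\qquad\text{and}\qquad W_2^{(2d)}\lhd(U^\omega)^{(4d)}.$$
Tail-invariance and transitivity yield $(V^\omega)^{(0)}\lhd(U^\omega)^{(4d)}$, contradicting (1). ∎

**Lemma 12.** *Let $\prec$ be a regular $D_k$-free order on $\Gamma^\omega$, and let $L\subseteq\Gamma^\omega$ be regular and non-empty. There is a UP word $x\in L$ such that no element of $L$ is above all of $[x]\cap L$.*

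*Proof.* Let $x\lhd y$ mean that $[x]\cap L$ is non-empty and that some element of $[y]\cap L$ is above all of $[x]\cap L$. This is a regular, tail-invariant order.

We claim that it is $D_{k+1}$-free. Otherwise, there are pairwise parallel chains $x_{i,0}\lhd\cdots\lhd x_{i,k}$ for $1\le i\le k$. For $1\le a\le k$, choose $y_{i,a}\in[x_{i,a}]\cap L$ above all of $[x_{i,a-1}]\cap L$. Then $y_{i,1}\prec\cdots\prec y_{i,k}$. A comparison $y_{i,a}\preceq y_{j,b}$ with $i\neq j$ would imply $x_{i,a-1}\lhd x_{j,b}$, which is false. So the words $y_{i,a}$ form a copy of $D_k$ in $\prec$, a contradiction.

Now suppose that the lemma fails. For each UP word $x\in L$, the elements of $L$ above all of $[x]\cap L$ then form a non-empty regular set. This set contains a UP word $y$, and $x\lhd y$. Iterating contradicts Lemma 11. ∎

For the rest of Section 5, fix a BMA $B$ such that ${\prec}=\mathcal R(B)$ is a $D_k$-free order.

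**Lemma 13.** *If $I\subseteq\Sigma^\omega$ is regular and directed, then $[x]\cap I$ is cofinal in $I$ for some trace $x$.*

*Proof.* Suppose not. Then no finite union of sets $[x]\cap I$ is cofinal either. Indeed, we can choose a witness of non-cofinality for each of the sets and take an element of $I$ above all the witnesses.

We successively construct UP tuples $Y_1,\dots,Y_k\in(\Sigma^k)^\omega$. At stage $i$, let $E_i$ be the union of the sets $[x]\cap I$, where $x$ ranges over the components of $Y_1,\dots,Y_{i-1}$. This set is regular and not cofinal. By Proposition 1, there is a UP trace $a_i\in I$ such that
$$a_i\not\preceq y\quad\text{for all }y\in E_i.\tag{2}$$
Let $L_i$ be the non-empty regular set of tuples $(y_1,\dots,y_k)\in I^k$ with $a_i\prec y_1\prec\cdots\prec y_k$.

Order $(\Sigma^k)^\omega$ by comparing first components with $\prec$. This order is regular. It is $D_k$-free because parallel $k$-element chains project to parallel $k$-element chains. Lemma 12 provides a UP tuple $Y_i\in L_i$ such that no tuple of $L_i$ is above all of $\mathcal Y_i=[Y_i]\cap L_i$. For each $z\in I$, some tuple of $L_i$ has its first component above $z$, by directedness. It follows that
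$$\text{for each }z\in I,\text{ some }(y_1,\dots,y_k)\in\mathcal Y_i\text{ has }y_1\not\preceq z.\tag{3}$$

Now choose tuples $Z_i\in\mathcal Y_i$ in the reverse order $i=k,\dots,1$. Given $Z_{i+1},\dots,Z_k$, take $z\in I$ above all their components, and choose $Z_i$ by (3).

Let $i<j$. By the choice of $Z_i$, no component of $Z_i$ is $\preceq$ a component of $Z_j$. Conversely, the components of $Z_j$ are above $a_j$, and those of $Z_i$ lie in $E_j$. By (2), no component of $Z_j$ is $\preceq$ a component of $Z_i$. So $Z_1,\dots,Z_k$ form a copy of $D_k$, a contradiction. ∎

### 5.2. Combs

After passing to a subsequence, a sequence inside one tail class can be written down as a single infinite word.

**Definition 14.** A *comb* is a tuple $(\alpha,\gamma,\beta,P)$ of three traces and an infinite set $P\subseteq\mathbb N$ of *marks*. The trace $\alpha$ is its *spine*. For a mark $n$, with next mark $n^+$, the *tip* at $n$ is
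$$w_n=\gamma[n,n^+)\,\beta[n^+,\infty),$$
and the *tooth* at $n$ is $\alpha[0,n)\,w_n$. The comb is *ascending* if each tooth is below the next one.

By Proposition 1(a), the relation "$x$ is the tooth of $C$ at $n$" is regular, and so is the set of ascending combs.

**Proposition 15.** *Let $L$ be a non-empty regular set of traces without maximal elements. There are $k$ ascending combs, not necessarily distinct, whose teeth lie in $L$ and such that every element of $L$ is below one of these teeth.*

*Proof.* Call two elements of $L$ *compatible* if some element of $L$ is above both. Every element is compatible with itself. There are no $k$ pairwise incompatible elements, since $k$-element chains in $L$ above them would be pairwise parallel.

Let $a_1,\dots,a_r$ be a pairwise incompatible family of maximum size, so $1\le r<k$. By Proposition 1, we can take its members to be UP. The sets $I_j=\{y\in L: a_j\prec y\}$ are then regular and non-empty. Each $I_j$ is directed, since otherwise $a_j$ could be replaced by two incompatible elements of $I_j$, giving a larger family. Each element of $L$ is compatible with some $a_j$, and is therefore below an element of $I_j$.

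It remains to find, for each $j$, an ascending comb whose teeth form a cofinal subset of $I_j$. By Lemma 13, some set $[\beta]\cap I_j$ is cofinal in $I_j$. This set is countable and directed, so it contains a cofinal ascending sequence. Every infinite subsequence is cofinal too. By compactness of $\Sigma^\omega$, we may assume that the sequence converges letter by letter to a trace $\alpha$.

Put $n_0=0$. Given $n_i$, choose a member $y_i$ of the sequence, later than those chosen before, that agrees with $\alpha$ on $[0,n_i)$. Choose $n_{i+1}>n_i$ such that $y_i$ agrees with $\beta$ from $n_{i+1}$ on, and put $\gamma[n_i,n_{i+1})=y_i[n_i,n_{i+1})$. The comb $(\alpha,\gamma,\beta,\{n_0,n_1,\dots\})$ has the teeth $y_0,y_1,\dots$. ∎

### 5.3. Certificates of Failure

Proposition 15 holds for all regular sets. We must now account for LTL-definability.

**Example 16.** Let $x_n=a^nb^\omega$, and relate only the traces $x_0\prec x_2\prec x_4\prec\cdots$. They are the teeth of an ascending comb with spine $a^\omega$. Yet (Maximal Cut) holds, because a definable set containing infinitely many of them also contains an isolated trace $x_{2n+1}$. If we add the parallel chain $x_1\prec x_3\prec\cdots$, then $a^*b^\omega$ violates (Maximal Cut). Now shifting a tooth of either chain along the spine always gives a trace below another tooth.

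An automaton can check shifts of bounded length. We first deal with spines whose period is too long for this. Compute a Büchi automaton $A$ for the ascending combs, and let $N$ be the factorial of its number of states. Call a spine *short* if it has the form $us^\omega$ with $|s|=N$.

**Lemma 17.** *If some ascending comb has a spine that is not short, then (Maximal Cut) fails.*

*Proof.* An accepting run of $A$ on this comb visits some accepting state $q$ infinitely often. Write the comb as $US_1S_2\cdots$, where $U$ leads to $q$ and each $S_i$ labels a non-empty loop at $q$. Let $R$ label a shortest non-empty loop at $q$. Let $r$ and $s_i$ be the spine components of $R$ and $S_i$.

The root of $r$ has length at most the number of states, so this length divides $N$. If all $s_i$ had the same root as $r$, the spine would be short. Hence some $s_i$ has a different root, and $v=r^2s_i^2$ is primitive by Proposition 3.

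The word $U(R^2S_i^2)^\omega$ is accepted by $A$, so it is an ascending comb. Let $n\ge|U|$ be one of its marks. For each $m\in\mathbb N$, the position $n+m|v|$ is a mark with the same UP tip $w$. The teeth at these marks are $up^mw$, where $u$ is a fixed word and $p$ is a rotation of $v$. Thus $up^*w$ has no maximal element, and it is LTL-definable by Lemma 4. ∎

Let $\mu:(\Sigma\times\Sigma)^*\to M$ be the morphism that Proposition 1(c) provides for $\prec$. Put $e=|M|!$ and $\Theta=eN$. Given $k$ combs with spines $\alpha_j$, mark sets $P_j$ and tips $w_{j,n}$, we define the *shifted teeth*
$$x_{j,n,t}=\alpha_j[0,n+t)\,w_{j,n}\qquad(n\in P_j,\ t\in\mathbb N).$$
The teeth themselves are the traces $x_{j,n,0}$.

**Definition 18.** A *certificate* consists of $k$ combs, a position $h$, and primitive words $p_1,\dots,p_k$ whose lengths divide $N$, such that for every $j$:

- **(C1)** $\alpha_j[h,\infty)=p_j^\omega$, and every mark in $P_j$ is at least $h+\Theta$;
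- **(C2)** for each $n\in P_j$ and each multiple $t$ of $|p_j|$ with $0\le t<\Theta$, the trace $x_{j,n,t}$ is below a tooth of one of the $k$ combs.

For fixed $t$, the relation $x=x_{j,n,t}$ between $x$, the $j$-th comb and $n$ is definable in monadic second-order logic, as it only compares letters at distance $0$ or $t$. Condition (C2) involves finitely many $t$. Hence, for each of the finitely many choices of $p_1,\dots,p_k$, the certificates form an effectively regular set.

**Lemma 19.** *If a certificate exists, then (Maximal Cut) fails.*

*Proof.* By Proposition 1(b), there is a certificate whose combs are UP. For $n\in P_j$, let
$$L_{j,n}=\{x_{j,n,t}: t\ge0\text{ is a multiple of }|p_j|\},$$
and let $L$ be the union of all these sets. By (C1), $L_{j,n}=\alpha_j[0,n)\,p^*\,w_{j,n}$ for a rotation $p$ of $p_j$. So $L_{j,n}$ is LTL-definable by Lemma 4.

Let $d$ be a positive multiple of $N$ that is an eventual period of all $k$ combs. For each sufficiently large $n\in P_j$, we have $n-d\in P_j$ and $w_{j,n-d}=w_{j,n}$. This gives $L_{j,n}\subseteq L_{j,n-d}$. Hence $L$ is the union of finitely many of the sets $L_{j,n}$, and it is LTL-definable and non-empty.

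Every element of $L$ has the form $x_{j,n,t+m\Theta}$, where $m\in\mathbb N$ and $t$ is a multiple of $|p_j|$ with $0\le t<\Theta$. By (C2), we have
$$x_{j,n,t}\prec x_{j',n',0}$$
for some $j'$ and $n'\in P_{j'}$. By (C1), the factor of this pair on $[h,h+\Theta)$ is $s^e$ for some $s\in(\Sigma\times\Sigma)^N$. Since $\mu(s^e)$ is idempotent, replacing this factor by $s^{e(m+1)}$ preserves the comparison. Both spines have period $\Theta$ from $h$ on, so the resulting comparison is
$$x_{j,n,t+m\Theta}\prec x_{j',n',m\Theta}.$$
The trace on the right lies in $L$. Thus $L$ has no maximal element. ∎

**Lemma 20.** *If (Maximal Cut) fails and every ascending comb has a short spine, then a certificate exists.*

*Proof.* Let $L$ be non-empty, LTL-definable and without maximal elements, with $\nu$ as in Proposition 2. Take the $k$ combs of Proposition 15. Their spines are short, so there is a position $h$ such that $\alpha_j[h,\infty)=p_j^\omega$ for all $j$, with $p_j$ primitive and $|p_j|$ dividing $N$.

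Delete all marks smaller than $h+\Theta+\nu N$. This establishes (C1). It removes finitely many initial teeth and leaves the others unchanged. As the combs are ascending, every element of $L$ is still below a tooth.

Each remaining tooth lies in $L$ and has the form $\alpha_j[0,h)\,p_j^m\,p'\,w_{j,n}$, where $m\ge\nu$ and $p'$ is a prefix of $p_j$. Shifting it by a multiple of $|p_j|$ only increases $m$. By aperiodicity, the shifted tooth lies in $L$, and so it is below a tooth. This is (C2). ∎

**Theorem 21.** *The following problem is decidable.*

> *Input:* A number $k\ge2$ and a BMA $B$ such that $\mathcal R(B)$ is a $D_k$-free order.
>
> *Output:* `yes` if $\mathcal R(B)$ satisfies (Maximal Cut), `no` otherwise.

*Proof.* By Lemmas 17, 19 and 20, (Maximal Cut) fails if and only if some ascending comb has a spine that is not short, or a certificate exists. The numbers $N$ and $\Theta$ are computable from $B$. Both alternatives amount to finitely many non-emptiness tests on effectively regular sets, which are decidable by Proposition 1. ∎

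The number $k$ need not be supplied. Being $D_k$-free is decidable for each $k$, so a suitable value can be found by search whenever one exists.

## 6. The Dichotomy

Theorems 9 and 21 together cover every class of orders defined by forbidden finite suborders.

**Theorem 22.** *Let $\mathcal F$ be any set of finite orders.*

1. *If some member of $\mathcal F$ is a disjoint union of chains, then $\mathrm{MC}(\mathcal F)$ is decidable.*
2. *Otherwise, $\mathrm{MC}(\mathcal F)$ is $\Pi^0_1$-complete, even for deterministic BMA and one atomic proposition.*

*Proof.* A finite disjoint union of chains $P$ is an induced suborder of $D_k$ for $k=\max(2,|P|)$. If $P\in\mathcal F$, then every $\mathcal F$-free order is $D_k$-free, and Theorem 21 applies.

Every induced suborder of a disjoint union of chains is again such a union. If $\mathcal F$ has no member of this kind, all inputs of Theorem 9 are therefore $\mathcal F$-free. ∎

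**Corollary 23.** *(Maximal Cut) is decidable for BMA whose relation is an interval order, a semiorder, or an order with a finite bound on the size of its antichains. It is also decidable whether the relation of an arbitrary BMA satisfies both (Mirroring) and (Maximal Cut).*

*Proof.* Interval orders, which include the semiorders, are $D_2$-free. An order without an antichain of size $k$ is $D_k$-free.

For the last claim, a BMA relation with both properties is a ranking, and in particular an order [6, Theorem 30]. Using Proposition 1, test whether the relation is an order satisfying (Mirroring), and answer `no` if it is not. If it is, then it is $D_2$-free: for parallel chains $x\prec x'$ and $y\prec y'$, (Mirroring) would give $y\prec x'$. Now apply Theorem 21. ∎

## 7. Conclusion

The undecidability of (Maximal Cut) does not depend on cyclic or intransitive preferences. It already arises for disjoint unions of chains, and hence for the intersection of two linear orders. On the other hand, excluding any one finite disjoint union of chains makes the condition decidable for partial orders. Preferences in such a class can be checked automatically before they are used for contraction. This includes the preferences satisfying (Mirroring), for which [6] anticipated undecidability.

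Two questions remain. First, we have not determined the complexity of the decidable cases. Second, our classification concerns partial orders, and transitivity cannot simply be dropped from Theorem 21. The relations used in [6] contain no transitive triple, and hence no copy of $D_3$, yet (Maximal Cut) is undecidable for them. A classification for arbitrary relations would have to take further obstacles into account.
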